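# Sharp Tolerance of Adaptive Variable-Metric Projection Algorithms to Metric-Fluctuations under a Feasibility Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the metric may fluctuate in the variable-metric adaptive projected subgradient method (V-APSM) of Yukawa and Yamada. We assume that the costs on $\mathbb R^N$, $N\ge2$, have a common feasible zero $z$, that the metrics have bounded condition numbers, and that the step sizes stay away from 2. From the step sizes, the fluctuation levels $s_k$, and the radii $\rho_k\ge0$ of balls of zeros around $z$ (the *margins*), we compute one number, the *escape radius* $R$. Every trajectory starting closer than $R$ to $z$ is bounded, and it has finite length if $\inf_k\rho_k>0$. From every point farther than $2R$, some admissible data and metrics drive the unconstrained algorithm to infinity. For a constant margin $\rho>0$ and step sizes also bounded away from 0, we obtain three sharp worst-case results. (i) Fluctuations of a fixed level $s$, which never die out, are tolerated exactly up to the distance $\rho/s$. (ii) With a constant step size $\lambda$, fluctuations of level $\sigma/\sqrt k$ are tolerated from every initial point if and only if $\lambda\le2/(1+\sigma^2)$. (iii) A given metric sequence yields convergence for all compactly constrained problems whose solution set has an interior point if and only if it converges up to scaling.

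## 1. Introduction

The adaptive projected subgradient method [2] minimizes a sequence of convex costs asymptotically. Yukawa and Yamada [1] allowed its metric $G_k$ to change with time. The resulting scheme, V-APSM, covers transform-domain, Newton-type and proportionate adaptive filters. Their main theorem establishes monotone approximation, asymptotic minimization, convergence, and a description of the limit point, under an assumption of *small metric-fluctuations*. That assumption involves the unknown trajectory. In the setting where it yields convergence, it also forces the fluctuations to be square summable over the steps at which the filter moves (Fact 1 below). Metrics computed with a fixed forgetting factor typically fluctuate forever.

The closest later work is the variable-metric quasi-Fejér theory of Combettes and Vũ [3]. It treats Hilbert spaces and summable errors under the condition $G_{k+1}\preceq(1+\eta_k)G_k$ with $\sum_k\eta_k<\infty$, and it remains the tool used in recent analyses [4, 5]. Its results for solution sets with interior points [3, Proposition 4.3, Theorem 5.1(ii)] also require summable metric changes. The scaled subgradient methods of [6] need summable deviations from the identity, and the analysis of variable-metric hyperslab projections in [7] freezes the metric after finitely many steps. In all these analyses the metric has to settle down.

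The aim of this paper is to find the exact tolerance. The key observation is that a ball of solutions around $z$ absorbs a fluctuation completely as long as the iterate is not too far from $z$. First, we define the escape radius $R$ and prove a convergence theorem for trajectories starting within it (Theorem 1). The metric conditions of [1] (in its convergence statements) and of [3] fall under the case $R=\infty$. Second, we construct divergent trajectories from every point beyond $2R$ (Theorem 2). Thus $R=\infty$ is necessary and sufficient for global boundedness over all data and metrics with the prescribed parameters. Third, for positive margins we derive the exact thresholds listed in the abstract (Corollaries 1 and 2, Theorem 3).

Several ingredients are classical. The use of an interior ball to bound the length of a projection trajectory goes back to [8, 9]. A projection in a perturbed metric is an oblique projection whose angle obeys the Kantorovich–Wielandt bound; oblique Kaczmarz steps are studied in [10]. That a dead zone or a sharp minimum can absorb persistent errors is known in adaptive control [11] and for subgradient methods [12]. To our knowledge, the escape radius, the matching upper and lower estimates, and the resulting thresholds are new.

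Section 2 reviews V-APSM and Section 3 introduces the escape radius. Section 4 contains the analysis, Section 5 examples, and Section 6 the conclusion. The longer proofs are in the appendices.

## 2. A Brief Review of V-APSM

Throughout, $N\ge2$, $\mathbb N=\{0,1,\dots\}$, and $t_+:=\max\{t,0\}$. For a symmetric positive definite matrix $A\succ0$, let $\|x\|_A:=(x^TAx)^{1/2}$. The Euclidean and spectral norms are written $\|\cdot\|_2$.

Let $\mathfrak K\subset\mathbb R^N$ be nonempty, closed and convex, let $\varphi_k:\mathbb R^N\to[0,\infty)$ be convex, and let $G_k\succ0$. Put
$$\Omega_k:=\{h\in\mathfrak K:\varphi_k(h)=0\},\qquad \Omega:=\bigcap_{k\in\mathbb N}\Omega_k .$$
We always assume $\Omega\neq\emptyset$. Let $T_k:\mathbb R^N\to\mathfrak K$ satisfy
$$\|T_k(y)-f\|_{G_k}\le\|y-f\|_{G_k}\qquad(y\in\mathbb R^N,\ f\in\mathfrak K).\tag{1}$$
An example is the $G_k$-projection onto $\mathfrak K$.

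**Scheme 1** (V-APSM). Let $h_0\in\mathfrak K$. Call $k$ *active* if $\varphi_k(h_k)>0$. Let $g_k$ be a Euclidean subgradient of $\varphi_k$ at $h_k$. For active $k$ set
$$y_k:=h_k-\lambda_k\frac{\varphi_k(h_k)}{g_k^TG_k^{-1}g_k}\,G_k^{-1}g_k,\qquad h_{k+1}:=T_k(y_k).\tag{2}$$
Otherwise set $h_{k+1}:=h_k$.

This is Scheme 2 of [1], except that $T_k$ need not be strongly attracting. Hypotheses that hold only from some time on are handled by shifting the time origin. The data and metrics may depend on the iterates.

The small-fluctuation assumption of [1] requires, for some $G\succ0$, some $\Gamma\subset\Omega$ and a specific constant $C$, that
$$\|h_{k+1}+h_k-2f\|_2\,\|G_k-G\|_2\le C\|h_{k+1}-h_k\|_2\qquad(f\in\Gamma,\ k\text{ active}).\tag{3}$$
Parts (c) and (d) of [1, Theorem 1] require $\Gamma$ to contain a relatively open piece of a hyperplane, and hence at least two points.

**Fact 1.** Under the assumptions of [1, Theorem 1], if $\Gamma$ has at least two points, then $\sum_{k\text{ active}}\|G_k-G\|_2^2<\infty$.

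Indeed, adding (3) for $f\ne f'$ gives $\|f-f'\|_2\|G_k-G\|_2\le C\|h_{k+1}-h_k\|_2$. The right side is square summable by [1, Eq. (25)].

## 3. Fluctuation Level, Margin, and Escape Radius

### 3.1. Assumptions

**Assumption 1.**

(a) *Step sizes.* There is $\varepsilon>0$ with $\lambda_k\in(0,2-\varepsilon]$ for all $k$.

(b) *Fluctuation levels.* There are reference metrics $M_0\succeq M_1\succeq\cdots$ with limit $M\succ0$, scalars $\xi_k>0$, and levels $s_k>0$ with $\sup_ks_k<1$, such that
$$(1-s_k)M_k\preceq\xi_kG_k\preceq(1+s_k)M_k\qquad(k\text{ active}).\tag{4}$$

Assumption 1(b) asks for no smallness. Every sequence with bounded condition numbers satisfies it with $M_k=I$. We write $\kappa_k:=(1+s_k)/(1-s_k)$, and $B(z,r)$ for the closed ball in the norm $\|\cdot\|_M$.

**Assumption 2** (Margins). There are $z\in\Omega$ and $\rho_k\ge0$ such that, for each $k$, one of the following holds:

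(i) $B(z,\rho_k)\subset\Omega_k$;

(ii) $\varphi_k$ vanishes on $B(z,\sqrt{\kappa_k}\,\rho_k)$.

The choice $\rho_k=0$ is always possible. Alternative (ii) allows $\mathfrak K$ to have empty interior.

### 3.2. The Escape Radius

Define
$$a_k:=\frac12\left(\sqrt{(2-\lambda_k)^2+\frac{\lambda_k^2s_k^2}{1-s_k^2}}+\frac{\lambda_k}{\sqrt{1-s_k^2}}\right),\qquad c_k:=\frac{\rho_k}{s_k}.\tag{5}$$
The number $a_k$ is the norm of a relaxed oblique projection, and $c_k$ will be the distance from $z$ within which step $k$ does no harm. Elementary estimates of the square roots give
$$\frac{\lambda_ks_k^2}{4}\le a_k-1\le\frac{\lambda_ks_k^2}{2(2-\lambda_k)(1-s_k^2)}.\tag{6}$$

For $S\subset\mathbb N$, let $A_k(S):=\prod_{j\in S,\,j<k}a_j$. Call $S$ *amplifying* if $A_k(S)\to\infty$. By (6), this means $\sum_{k\in S}\lambda_ks_k^2=\infty$.

**Definition 1.** The *escape radius* is
$$R:=\inf_{S\text{ amplifying}}\ \sum_{k\in S}\frac{a_k-1}{A_{k+1}(S)}\,c_k\ \in[0,\infty],\qquad\inf\emptyset:=\infty.\tag{7}$$

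For $k\in S$, the weight in (7) equals $1/A_k(S)-1/A_{k+1}(S)$. The weights therefore sum to one, and each sum in (7) is an average of the $c_k$.

**Fact 2.**

(a) $R\ge\inf_kc_k$, and $R=\infty$ if $\sum_k\lambda_ks_k^2<\infty$.

(b) Multiplying all $\rho_k$ by $t>0$ multiplies $R$ by $t$.

(c) Finiteness of $R$ is unaffected by discarding finitely many initial indices.

(d) If $(c_k)$ is nondecreasing and $\mathbb N$ is amplifying, then the infimum is attained at $S=\mathbb N$.

*Proof.* Parts (a) and (b) are immediate. Discarding the indices below $K$ removes finitely many terms from each sum and multiplies the rest by $A_K(S)$, which gives (c). For (d), summation by parts turns the sum into $c_0+\sum_{k\ge1}(c_k-c_{k-1})/A_k(S)$, and $A_k(S)\le A_k(\mathbb N)$. □

## 4. A Deterministic Analysis

We use the notation
$$X_k:=\|h_k-z\|_{M_k},\qquad X_k^+:=\|h_{k+1}-z\|_{M_k},\qquad \ell_k:=\|h_{k+1}-h_k\|_{M_k}.$$
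Note that $X_{k+1}\le X_k^+$. Let $e_k:=\varphi_k(h_k)/\|g_k\|_{M_k^{-1}}$ for active $k$, and $e_k:=0$ otherwise. The norms $\|\cdot\|_{M_k}$ are uniformly equivalent to $\|\cdot\|_2$.

### 4.1. Matching Estimates for One Step

**Proposition 1.** *If Assumptions 1 and 2 hold at the index $k$, then, for some $\gamma_k\in[1,(1-s_k^2)^{-1/2}]$,*
$$X_k^+\le X_k+(a_k-1)(X_k-c_k)_+,\tag{8}$$
$$(X_k^+)^2\le X_k^2-\frac{2-\lambda_k}{\lambda_k}\ell_k^2-2\gamma_k\ell_k(\rho_k-s_kX_k),\tag{9}$$
$$(1-s_k)\lambda_ke_k\big((2-\lambda_k)e_k+2\rho_k\big)\le X_k^2-(X_k^+)^2+s_k\ell_k(2X_k+\ell_k).\tag{10}$$

*Proof.* See Appendix A. □

Estimate (8) is attained, up to a factor 2 in $c_k$, by an unconstrained step toward a hyperslab:
$$\mathfrak K=\mathbb R^N,\qquad \varphi_k(h)=(|u_k^Th|-\rho_k)_+,\qquad\|u_k\|_2=1,\qquad\|G_k-I\|_2\le s_k.\tag{11}$$
Data of this form satisfy Assumptions 1(b) and 2 with $z=0$ and $M_k=I$.

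**Proposition 2.** *For any $h_k\ne0$, $\lambda_k\in(0,2)$, $s_k\in(0,1)$ and $\rho_k\ge0$, there are $u_k$ and $G_k$ as in (11) such that*
$$\|h_{k+1}\|_2\ge\|h_k\|_2+(a_k-1)(\|h_k\|_2-2c_k),\qquad \varphi_k(h_k)\ge\tfrac12s_k\|h_k\|_2-\rho_k.\tag{12}$$

*Proof.* See Appendix B. □

### 4.2. Convergence inside the Escape Radius

**Theorem 1.** *Let $(h_k)$ be generated by Scheme 1 under Assumptions 1 and 2, and suppose that $\|h_0-z\|_{M_0}<R$.*

(a) *Monotone approximation up to a summable defect. There is $S\subset\mathbb N$ with $\sum_{k\in S}(a_k-1)<\infty$ such that*
$$X_{k+1}\le X_k\quad(k\notin S),\qquad X_{k+1}\le a_kX_k\quad(k\in S).$$
*The set $S$ can be taken finite if $c_k\to\infty$, and empty if $X_0<\inf_kc_k$. The sequence $(h_k)$ is bounded, and $\|h_k-f\|_M$ converges for every $f\in\Omega$.*

(b) *Asymptotic minimization. We have*
$$\sum_k\Big(\frac{\ell_k^2}{\lambda_k}+\rho_k\ell_k\Big)<\infty,\qquad\sum_k\lambda_ke_k(e_k+\rho_k)<\infty.\tag{13}$$
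*In particular, if $\inf_k\lambda_k>0$ and $(g_k)$ is bounded, then $\sum_k\varphi_k(h_k)^2<\infty$. If also $\inf_k\rho_k>0$, then $\sum_k\varphi_k(h_k)<\infty$.*

(c) *Convergence. Suppose that $\inf_k\rho_k>0$, or that the affine hull of $\Omega$ has dimension at least $N-1$. Then $(h_k)$ converges to some $\hat h\in\mathfrak K$. In the first case, $\sum_k\|h_{k+1}-h_k\|_2<\infty$. If $\varphi_k(h_k)\to0$ and the $\varphi_k$ have a bounded sequence of subgradients at $\hat h$, then $\varphi_k(\hat h)\to0$.*

(d) *The limit point. In the setting of (c), suppose that all $\varphi_k$ vanish on a common ball of positive radius centered in $\mathfrak K$, as they do if $\inf_k\rho_k>0$. If the distance from $h_k$ to $\{\varphi_k=0\}$ tends to zero, then $\hat h$ lies in the closure of $\bigcup_K\bigcap_{k\ge K}\Omega_k$.*

*Proof.* See Appendix C. □

### 4.3. Divergence outside Twice the Escape Radius

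**Theorem 2.** *Let $(\lambda_k)$ and $(s_k)$ be any sequences as in Assumption 1, and let $\rho_k\ge0$. For every $h_0$ with $\|h_0\|_2>2R$, there are data and metrics of the form (11) for which $\|h_k\|_2\to\infty$. If $\inf_k\rho_k>0$, then also $\limsup_k\varphi_k(h_k)=\infty$.*

*Proof.* See Appendix D. □

Consequently, for prescribed $(\lambda_k,s_k,\rho_k)$, all trajectories of all admissible instances are bounded **if and only if $R=\infty$**. When $\inf_k\rho_k>0$, the same condition is necessary and sufficient for all of them to converge.

### 4.4. Exact Thresholds

For persistent fluctuations, the factor 2 disappears.

**Corollary 1** (Persistent fluctuations). *Let $s_k=s\in(0,1)$, $\rho_k=\rho>0$, and $\lambda_k\in[\varepsilon,2-\varepsilon]$.*

(a) *Under Assumptions 1 and 2, if $X_0<\rho/s$, then $(X_k)$ is nonincreasing and*
$$\sum_k\ell_k\le\frac{X_0^2}{2(\rho-sX_0)}.$$
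*Moreover, $\sum_k\varphi_k(h_k)<\infty$ if $(g_k)$ is bounded.*

(b) *For every $h_0$ with $\|h_0\|_2>\rho/s$, there is an instance of the form (11) with $\|h_k\|_2\to\infty$ and $\varphi_k(h_k)\to\infty$.*

**Corollary 2** (Critical decay). *Let $\lambda_k=\lambda\in(0,2)$. Suppose that $s_k=\sigma k^{-1/2}$ and $\rho_k=\rho k^{-\nu}$ for all large $k$, where $\sigma,\rho>0$ and $0\le\nu<1/2$. Then*
$$R=\infty\iff\frac{\lambda\sigma^2}{2-\lambda}\le1-2\nu .$$
*For a constant margin, this condition reads $\lambda\le2/(1+\sigma^2)$.*

The results so far take the worst case over all metrics with given levels. With a compact constraint, we can characterize the individual metric sequences that work.

**Theorem 3.** *Fix a sequence $(G_k)$ with bounded condition numbers and step sizes $\lambda_k\in[\varepsilon,2-\varepsilon]$. Consider all instances of Scheme 1 in which $\mathfrak K$ is compact and $\Omega$ has an interior point. The following are equivalent.*

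(a) *The sequence $G_k/\operatorname{tr}G_k$ converges.*

(b) *In every instance, $(h_k)$ converges.*

(c) *In every instance with bounded $(g_k)$, $\varphi_k(h_k)\to0$.*

*Under (a), every trajectory has finite length, and $\sum_k\varphi_k(h_k)<\infty$ whenever $(g_k)$ is bounded.*

*Proofs.* See Appendix E. □

**Remark 1** (Relation to earlier theorems).

(a) Under the hypotheses of Fact 1, Assumption 1(b) eventually holds with $M_k=G$ and square summable $s_k$. Hence $R=\infty$ whatever the margins, and Theorem 1 yields parts (b)–(d) of [1, Theorem 1]. The distance condition in our part (d) follows from $\varphi_k(h_k)\to0$ and [1, Eq. (28)]. With zero margins, our part (a) allows a summable defect, whereas [1] obtains exact monotonicity from (3).

(b) Suppose $\alpha I\preceq G_{k+1}\preceq(1+\eta_k)G_k$ with $\alpha>0$ and summable $\eta_k\ge0$, as in [3]. Take $M_k=G_k/\prod_{j<k}(1+\eta_j)$ and $s_k=2^{-k-1}$. Again $R=\infty$.

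(c) The gain lies in the case $\sum_k\lambda_ks_k^2=\infty$. Corollary 1 allows metrics that do not converge, Corollary 2 gives global convergence without square summability, and Theorem 3 requires no rate of convergence.

**Remark 2** (On the step size). It was observed in [1] that small step sizes make the algorithm less sensitive to fluctuations. Corollary 2 gives the exact trade-off at the critical decay rate. Corollary 1 shows a limit to this effect: against persistent worst-case fluctuations, a smaller constant step size does not enlarge the radius $\rho/s$.

**Remark 3** (On the converse statements). The counterexamples choose the input vectors freely, and those of Theorem 2 and Corollary 1 also choose the metrics. They show that the conditions cannot be improved for V-APSM as a class. They do not show that a particular metric recursion diverges on a particular input signal.

## 5. Examples

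### 5.1. Transform-Domain Filtering in Bounded Noise

Let $d_k=u_k^Th^*+n_k$ with $|n_k|\le\bar n$. Take $\mathfrak K=\mathbb R^N$, $\lambda_k\in[\varepsilon,2-\varepsilon]$, and
$$\varphi_k(h)=(|u_k^Th-d_k|-\zeta)_+,\qquad\zeta>\bar n.$$
The transform-domain metric is $G_k=V^T\operatorname{diag}(p_k)V$, where $V$ is invertible and $p_k$ is a vector of running power estimates.

Suppose that, up to a common time-varying factor, each entry of $p_k$ stays within relative error $s<1$ of the corresponding entry of a positive vector $\bar p$. Put $M=V^T\operatorname{diag}(\bar p)V$, and suppose $\|u_k\|_{M^{-1}}\le U$. Then $z=h^*$ has margin $(\zeta-\bar n)/U$. By Corollary 1, the filter converges and its excess output errors are summable whenever
$$s\,U\,\|h_0-h^*\|_M<\zeta-\bar n .$$
The power estimates need not converge.

### 5.2. Proportionate Metrics

Let $G_k=\mathcal G(h_k)$ for a continuous positive definite function $\mathcal G$, as in the proportionate NLMS metric [1, Eq. (14)]. Suppose that $\Omega$ has an interior point and $\lambda_k\in[\varepsilon,2-\varepsilon]$. Then $\Omega$ has an open neighborhood such that every trajectory entering it has finite length. No fluctuation hypothesis is needed.

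To see this, fix $f\in\Omega$, put $M_k=M=\mathcal G(f)$, and choose $B(z,\rho)\subset\Omega$ with $\rho>0$. Let $D=\|f-z\|_M+1$ and choose $s\in(0,1)$ with $sD<\rho$. For $t\in(0,1)$, the point $z_t=f+t(z-f)$ has margin $t\rho$ by convexity. The open ball of radius $tD$ about $z_t$ contains $f$. For small $t$, continuity gives (4) with level $s$ throughout this ball. Since $tD<t\rho/s$, (8) keeps the iterates in the ball once they enter it, and Corollary 1 applies. The union of these balls over $f\in\Omega$ is the required neighborhood.

### 5.3. Creating a Margin by a Vanishing Dead Zone

Suppose that $\Omega$ is merely nonempty, that $\mathfrak K$ is compact, and that $\lambda_k\in[\varepsilon,2-\varepsilon]$. Let $G_k\to M\succ0$ at any rate, so that we may take $s_k\to0$. Let the $\varphi_k$ be $\Lambda$-Lipschitz for $\|\cdot\|_M$.

Run Scheme 1 with the costs $(\varphi_k-\delta_k)_+$, where $\delta_k\to0$ and $\delta_k/s_k\to\infty$. By Assumption 2(ii), any $z\in\Omega$ then has margins $\delta_k/(\Lambda\sqrt{\kappa_k})$, so $c_k\to\infty$. By Fact 2(a) and compactness, Theorem 1(b) applies from a late time on. It gives $\varphi_k(h_k)\to0$ for the original costs.

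## 6. Conclusion

The escape radius determines, within a factor 2, the largest ball of initial points from which V-APSM is guaranteed to stay bounded, and it decides global boundedness exactly. When the solution set has an interior point, metric-fluctuations need not be square summable, and within an explicit sharp distance they need not vanish. The analysis still assumes a common feasible zero of the costs, so inconsistent data are not covered.

## Appendices

### A. Proof of Proposition 1

The claims are trivial for inactive $k$. Fix an active $k$ and drop the index. Scaling $G$ changes neither (1) nor (2), so take $\xi=1$. After a linear change of variables, $M_k=I$; write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. Then $\|G-I\|_2\le s$. Because $M\preceq M_k$, Assumption 2 remains true for Euclidean balls.

Put
$$x=h-z,\qquad\Delta=h-h_{k+1},\qquad\mu=\frac{\lambda\varphi(h)}{g^TG^{-1}g},\qquad L=\|y-h\|_G .$$
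Then $L^2=\lambda\mu\varphi(h)$. Applying (1) with $f=h\in\mathfrak K$ gives $\|\Delta\|_G\le L$.

For $f\in\Omega_k$, the subgradient inequality gives $\omega(f):=\langle g,h-f\rangle-\varphi(h)\ge0$. Expanding $\|y-f\|_G^2$ and using (1), we get
$$\|h-f\|_G^2-\|h_{k+1}-f\|_G^2\ge\Big(\frac2\lambda-1\Big)L^2+2\mu\,\omega(f).\tag{A.1}$$
In particular $\Delta\ne0$. If $\varphi$ vanishes on the ball of radius $r$ about $z$, the subgradient inequality at $z+rg/|g|$ gives $\omega(z)\ge r|g|$.

*Proof of (10).* Take $f=z$ in (A.1). Since $\omega(z)\ge\rho|g|$ and $g^TG^{-1}g\le|g|^2/(1-s)$, the right side is at least the left side of (10). The left side of (A.1) equals
$$|x|^2-|x-\Delta|^2+\langle(G-I)\Delta,\,2x-\Delta\rangle,$$
which is at most the right side of (10).

*Reduction to an oblique step.* The left side of (A.1) also equals $2\langle G\Delta,h-f\rangle-\|\Delta\|_G^2$. As $L\ge\|\Delta\|_G$,
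$$\langle G\Delta,h-f\rangle\ge\|\Delta\|_G^2/\lambda+\mu\,\omega(f).$$
We claim that
$$\langle G\Delta,x\rangle\ge\|\Delta\|_G^2/\lambda+\rho|G\Delta|.\tag{A.2}$$
Under Assumption 2(i), take $f=z+\rho G\Delta/|G\Delta|$. Under Assumption 2(ii), take $f=z$ and use $\omega(z)\ge\sqrt\kappa\rho|g|$ together with
$$\mu|g|\ge\sqrt{1-s}\,L\ge\sqrt{1-s}\,\|\Delta\|_G\ge|G\Delta|/\sqrt\kappa .$$

Set $n=G\Delta/|G\Delta|$, $\tau=\langle n,\Delta\rangle>0$, and $v=\Delta/\tau$, so that $\langle n,v\rangle=1$. The distance from $\Delta$ to the line $\mathbb Rn$ is at most $|\Delta-G\Delta|\le s|\Delta|$. Hence $1\le|v|\le(1-s^2)^{-1/2}$. This bound and (A.2) give
$$\Big|n-\frac v{|v|^2}\Big|=\sqrt{1-|v|^{-2}}\le s,\qquad\langle n,x\rangle\ge\frac\tau\lambda+\rho.\tag{A.3}$$

*Proof of (9).* By (A.3), $\langle v/|v|^2,x\rangle\ge\tau/\lambda+\rho-s|x|$. Multiplying by $\tau|v|^2$ and using $\tau|v|=\ell$ gives
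$$\langle\Delta,x\rangle\ge\ell^2/\lambda+|v|\,\ell\,(\rho-s|x|).$$
Expanding $|x-\Delta|^2$ proves (9) with $\gamma=|v|$.

*Proof of (8).* On a plane containing $n$ and $v$, the map $I-\lambda vn^T$ has the matrix
$$\begin{pmatrix}1-\lambda&0\\-\lambda\sqrt{|v|^2-1}&1\end{pmatrix}$$
in a suitable orthonormal basis. It is the identity on the orthogonal complement. Computing the larger singular value, we find
$$\|I-\lambda vn^T\|_2=\tfrac12\Big(\sqrt{(2-\lambda)^2+\lambda^2(|v|^2-1)}+\lambda|v|\Big)\le a,\tag{A.4}$$
with equality when $|v|^2=1/(1-s^2)$.

We may assume $|x-\Delta|>|x|$. Let $w=(x-\Delta)/|x-\Delta|$ and $m=-\lambda\langle w,v\rangle$. Then $|x-\Delta|=\langle w,x\rangle+m\tau/\lambda$, so $m>0$. By (A.3),
$$|x-\Delta|\le\langle w+mn,x\rangle-m\rho\le b|x|-m\rho,\qquad b:=|w+mn|.\tag{A.5}$$
Thus $b>1$. Since $w+mn=(I-\lambda vn^T)^Tw$, (A.4) gives $b\le a$.

The vector $p=2w+mn$ satisfies $|p|\le1+b$ and $\langle p,v\rangle=m(1-2/\lambda)\le0$. Therefore
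$$b^2-1=m\langle n,p\rangle\le m\Big\langle n-\frac v{|v|^2},\,p\Big\rangle\le ms(1+b),$$
that is, $m\ge(b-1)/s$. Substituting this in (A.5) gives
$$|x-\Delta|\le|x|+(b-1)(|x|-\rho/s)\le|x|+(a-1)(|x|-c)_+ .\qquad\square$$

### B. Proof of Proposition 2

Drop the index and take
$$G=\operatorname{diag}(1+s,1-s,1,\dots,1),\qquad n=\Big(\sqrt{\tfrac{1+s}2},\sqrt{\tfrac{1-s}2},0,\dots,0\Big)^T,\qquad v=G^{-1}n.\tag{B.1}$$
Then $|n|=\langle n,v\rangle=1$ and $|v|^2=1/(1-s^2)$. The distance from $n$ to the line $\mathbb Rv$ equals $s$.

By (A.4), $Q=I-\lambda vn^T$ has norm $a>1$. Choose unit vectors $f,w$ with $Qf=aw$ and $Q^Tw=af$. With $m=-\lambda\langle w,v\rangle$, these equations read
$$mn=af-w,\qquad\lambda\langle n,f\rangle v=f-aw.\tag{B.2}$$
Since $a>1$, we have $m\ne0$. Changing the signs of both $f$ and $w$ if necessary, we may assume $m>0$. The first equation then gives $m\langle n,f\rangle\ge a-1>0$.

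The two right sides in (B.2) have the same length, namely $m$. Hence $mv/|v|=f-aw$, and subtraction yields
$$m\,(n-v/|v|)=(a-1)(f+w).$$
As $|n-v/|v||\ge s$, we conclude that
$$m\le2(a-1)/s,\qquad\langle n,f\rangle\ge s/2 .$$

Apply an orthogonal transformation to the whole configuration so that $h=|h|f$, and take $u=n$. Then $\varphi(h)=(\langle n,h\rangle-\rho)_+\ge s|h|/2-\rho$ and $h_{k+1}=h-\lambda\varphi(h)v$. Consequently,
$$|h_{k+1}|\ge\langle w,h\rangle+m\varphi(h)\ge\langle w+mn,h\rangle-m\rho=a|h|-m\rho\ge a|h|-2(a-1)c.\qquad\square$$

### C. Proof of Theorem 1

*Proof of (a).* Choose $r_0\in(X_0,R)$ and put $q=X_0/r_0<1$. Define
$$r_{k+1}=\Phi_k(r_k),\qquad\Phi_k(r):=r+(a_k-1)(r-c_k)_+ .$$
Each $\Phi_k$ is increasing and satisfies $\Phi_k(qr)\le q\Phi_k(r)$. So (8) gives $X_k\le qr_k$ by induction.

Let $S=\{k:r_k>c_k\}$. For $k\in S$ we have $r_{k+1}=a_kr_k-(a_k-1)c_k$, and otherwise $r_{k+1}=r_k$. Hence, for every $K$,
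$$0<\frac{r_K}{A_K(S)}=r_0-\sum_{k\in S,\,k<K}\frac{a_k-1}{A_{k+1}(S)}\,c_k.\tag{C.1}$$
If $S$ were amplifying, (C.1) would give $R\le r_0$, a contradiction. Therefore $A_K(S)$ is bounded, the sums $\sum_{k\in S}(a_k-1)$ and $\sum_{k\in S}\lambda_ks_k^2$ are finite, and $(r_k)$ is bounded.

For $k\notin S$ we have $X_k\le c_k$, so both inequalities in (a) follow from (8). If $c_k\to\infty$, then $S$ is finite because $(r_k)$ is bounded. If $X_0<\inf_kc_k$, choosing $r_0<\inf_kc_k$ makes $S$ empty.

The sequence $X_k/A_k(S)$ is nonincreasing, so $X_k$ converges. Thus $(h_k)$ is bounded, and $\|h_k-z\|_M$ converges because $M_k\to M$.

Now let $f\in\Omega$ and $z_t=(1-t)z+tf$. By convexity, $z_t$ satisfies Assumption 2 with margins $(1-t)\rho_k$, for which the escape radius is $(1-t)R$. For small $t>0$ we have $\|h_0-z_t\|_{M_0}<(1-t)R$, so $\|h_k-z_t\|_M$ converges by what was just proved. The identity
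$$\|h_k-z_t\|_M^2=(1-t)\|h_k-z\|_M^2+t\|h_k-f\|_M^2-t(1-t)\|z-f\|_M^2$$
shows that $\|h_k-f\|_M$ converges. □

*Proof of (b).* For $k\notin S$ we have $s_kX_k\le q\rho_k$. For $k\in S$ we use
$$2\gamma_ks_kX_k\ell_k\le\frac{\varepsilon}{2\lambda_k}\ell_k^2+\frac2\varepsilon\gamma_k^2X_k^2\,\lambda_ks_k^2 .$$
The sequences $(\gamma_k)$ and $(X_k)$ are bounded. So (9) gives, for a constant $C$ and all $k$,
$$\frac\varepsilon{2\lambda_k}\ell_k^2+2(1-q)\rho_k\ell_k\le X_k^2-X_{k+1}^2+C\lambda_ks_k^2\,\mathbf 1_S(k).$$
Summing proves the first statement in (13). In particular, $\sum_k\ell_k^2<\infty$.

Next, $s_kX_k\ell_k\le\rho_k\ell_k$ for $k\notin S$, and $s_kX_k\ell_k\le\frac12X_k(\lambda_ks_k^2+\ell_k^2/\lambda_k)$ for $k\in S$. Hence $\sum_ks_kX_k\ell_k<\infty$. Summing (10), and using $X_{k+1}\le X_k^+$ and $\sup_ks_k<1$, proves the second statement in (13). The remaining claims follow from $\varphi_k(h_k)=e_k\|g_k\|_{M_k^{-1}}$. □

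*Proof of (c).* If $\inf_k\rho_k>0$, then (13) gives $\sum_k\ell_k<\infty$.

In the other case, let $p$ and $p'$ be cluster points of $(h_k)$. By (a), $\|p-f\|_M=\|p'-f\|_M$ for all $f\in\Omega$. Hence $(p-p')^TM(f-z)=0$ for all $f\in\Omega$. All cluster points therefore lie on one line and on one $M$-sphere about $z$, so there are at most two. A bounded sequence with $h_{k+1}-h_k\to0$ has a connected cluster set, so there is exactly one. It lies in the closed set $\mathfrak K$.

Finally, for a subgradient $\hat g_k$ of $\varphi_k$ at $\hat h$,
$$0\le\varphi_k(\hat h)\le\varphi_k(h_k)+\|\hat g_k\|_2\|h_k-\hat h\|_2 .\qquad\square$$

*Proof of (d).* Let $\tilde h\in\mathfrak K$ be the center of the ball, and choose $f_k\to\hat h$ with $\varphi_k(f_k)=0$. For fixed $t\in(0,1)$,
$$(1-t)\hat h+t\tilde h=(1-t)f_k+t\Big(\tilde h+\frac{1-t}t(\hat h-f_k)\Big).$$
The left side lies in $\mathfrak K$. For all large $k$, the right side is a convex combination of two zeros of $\varphi_k$. So this point belongs to $\Omega_k$ for all large $k$. Let $t\to0$. □

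### D. Proof of Theorem 2

Choose an amplifying set $S$ such that
$$\delta:=\|h_0\|_2-2\sum_{k\in S}\frac{a_k-1}{A_{k+1}(S)}\,c_k>0 .$$
For $k\notin S$, take $G_k=I$ and $u_k\perp h_k$, so that $h_{k+1}=h_k$. For $k\in S$, use Proposition 2. By induction,
$$\frac{\|h_K\|_2}{A_K(S)}\ge\|h_0\|_2-2\sum_{k\in S,\,k<K}\frac{a_k-1}{A_{k+1}(S)}\,c_k\ge\delta .$$
In particular the iterates are nonzero, so the construction continues, and $\|h_K\|_2\to\infty$.

The series $\sum_{k\in S}(1-1/a_k)\,c_k/A_k(S)$ converges, whereas $\sum_{k\in S}(1-1/a_k)$ diverges. Hence $c_k/A_k(S)\to0$ along a subsequence of $S$. If $\inf_k\rho_k>0$, then (12) gives
$$\varphi_k(h_k)\ge\rho_k\Big(\frac{\delta A_k(S)}{2c_k}-1\Big)\longrightarrow\infty$$
along that subsequence. □

### E. Proofs of the Exact Thresholds

*Proof of Corollary 1.* Here $R=\rho/s$. Part (a) follows from Theorem 1 and from (9), which gives $2(\rho-sX_0)\ell_k\le X_k^2-X_{k+1}^2$.

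For (b), take $G,n,v$ from (B.1). The vector $f=(n-v/|v|^2)/s$ is a unit vector with $f\perp v$ and $\langle n,f\rangle=s$. At each step, rotate the configuration so that $h_k=\|h_k\|_2f$, and take $u_k=n$. Then $\varphi_k(h_k)=s\|h_k\|_2-\rho$ and
$$\|h_{k+1}\|_2^2=\|h_k\|_2^2+\frac{\lambda_k^2\,(s\|h_k\|_2-\rho)^2}{1-s^2}.$$
By induction, these increments are bounded below by a positive constant. □

*Proof of Corollary 2.* For large $k$, the numbers $c_k=(\rho/\sigma)k^{1/2-\nu}$ are increasing. By Fact 2(c) and (d), it suffices to test the sum in (7) for $S=\mathbb N$. Put $\beta=\lambda\sigma^2/(2-\lambda)$. Expanding (5) gives $a_k=1+\beta/(2k)+O(k^{-2})$, so $A_k(\mathbb N)$ is of exact order $k^{\beta/2}$. The terms of the sum are therefore of exact order $k^{-1/2-\nu-\beta/2}$. The series diverges precisely when $\beta\le1-2\nu$. □

*Proof of Theorem 3.* Normalize so that $\operatorname{tr}G_k=1$, and let $\kappa$ bound the condition numbers. All cluster points of $(G_k)$ are positive definite.

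Suppose $G_k\to M$. Choose $B(z,\rho)\subset\Omega$ with $\rho>0$, and $s\in(0,1)$ such that $\rho/s$ exceeds the $M$-diameter of $\mathfrak K$. From some time on, (4) holds with $M_k=M$ and level $s$. Corollary 1(a) then gives (b), (c) and the final assertion.

Conversely, suppose that $(G_k)$ has two distinct cluster points $P$ and $P'$. We construct an instance violating both (b) and (c).

The matrices $P$ and $P'$ are not proportional, so there is a unit vector $b$ for which $Pb$ and $P'b$ are linearly independent. For $H\in\{P,P'\}$, put $b_H=Hb/|Hb|$. Since $b_P\ne b_{P'}$, the continuous function $p\mapsto\max_H|p+b_H|/2$ has a positive minimum $c_*\le1$ on the unit sphere. Set $c=c_*/(2\kappa)$. For each unit vector $p$, take a maximizing $H$ and $w=(p+b_H)/|p+b_H|$. Then $\langle p,w\rangle=\langle b_H,w\rangle\ge c_*$, and so
$$\langle p,w\rangle\ge c,\qquad\langle b,Hw\rangle\ge c_*|Hb|\ge2c\,|Hw|.\tag{E.1}$$

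Start at $h_0=0$. Given a current point $h$ with $|h|\le1$, let $p=h/|h|$ (any unit vector if $h=0$), and take $H,w$ as in (E.1). Use zero costs until a time $j$ at which $G_j$ is so close to $H$ that $u=G_jw/|G_jw|$ satisfies $\langle b,u\rangle\ge c$. At that time use
$$\varphi_j(y)=\big(\langle u,y-h\rangle+\beta_j\big)_+,\qquad\beta_j=c\,\langle u,w\rangle/\lambda_j\in\Big[\frac c{2\kappa},\frac1\varepsilon\Big].$$
The step (2) produces $y_j=h-cw$. By convexity in $|h|\in[0,1]$,
$$|h-cw|^2\le|h|^2-2c^2|h|+c^2\le\max\{c^2,1-c^2\}\le1 .$$
Thus the procedure can be repeated forever within the unit ball.

Let $D=(2+1/\varepsilon)/c$. If $|y+Db|\le1$, then
$$\langle u,y-h\rangle+\beta_j\le-Dc+2+1/\varepsilon=0 .$$
So all costs vanish on the unit ball about $-Db$. Let $\mathfrak K$ be the ball of radius $D+1$ about the origin, and let $T_k$ be the $G_k$-projection onto it, which leaves all $y_j$ unchanged.

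Then $\mathfrak K$ is compact, $\Omega$ has an interior point, and the subgradients have norm at most one. Yet infinitely many steps have length $c$ and satisfy $\varphi_j(h_j)\ge c/(2\kappa)$. Both (b) and (c) fail. □
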